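\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}

\title{Bandwidth selection for the DDEVD estimator:\\
A short proof of the stability condition and its sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability condition $m<Cn^{1+\gamma/2}$ of Sandbichler and Hell for the data driven extreme value distribution (DDEVD) estimator, using one three-term recurrence and dominated convergence. The proof yields the sharp constant and covers every von Mises tail with $\gamma>-1$. We also show that the condition depends on the normal approximation built into their Hessian: with exact moments, only boundedly many blocks are stable.
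\end{abstract}

\tableofcontents

\section{Introduction}

Design values for dams, insurance reserves and structural components rest on estimates of how large the maximum of many observations can be. Extreme value theory offers two standard estimates. The block maxima method fits a limit law to the largest value of each block \cite{gumbel}, and the peaks over threshold method fits one to the exceedances of a high level \cite{pickands,haan}. Both trust a limit law at a finite sample size.

The metastatistical approach \cite{marani} instead estimates the cumulative distribution function (CDF) $F_X$ of a single observation and raises it to the power of the block size $n$. A kernel estimator \cite{nadaraya,azzalini} makes this nonparametric. Moriyama \cite{moriyama} studied such powers when the exponent is small compared with the sample size. In the DDEVD estimator of Sandbichler and Hell \cite{sh} the exponent equals the sample size of a block, and the results from $m$ blocks are averaged.

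Sandbichler and Hell choose the bandwidths by minimizing a quadratic approximation of the mean integrated squared error (MISE). Their main result \cite[Theorem~2.3]{sh} says that, for an extreme value index $\gamma>-\frac12$, positive definiteness of its Hessian $\Q$ is governed by the condition
\[
m<C\,n^{1+\gamma/2}.
\]
Their derivation approximates the moments of a normal variable by a Gaussian integral and differentiates that approximation twice. The resulting expressions are expanded and integrated by computer algebra, with two versions of Watson's lemma. The same asymptotics underlie the companion paper \cite[Section~S3]{sh2}, and we know of no other proof.

In this paper we work with the normal moments $G_k$ themselves. The coefficients entering $\Q$ are short exact expressions in the $G_k$. A three-term recurrence shows that $G_{k+1}/G_k$ is at most $1+(k/n-1)t$, where $t=1-F_X(y)$, and is close to this bound. In the product over $k<n$ the linear terms add up, so the bias lives on the scale $t\asymp1/n$. In the product over $k<2n$ they cancel in pairs, so the variance lives on the scale $t\asymp n^{-1/2}$. The exponent $1+\gamma/2$ comes from comparing these scales.

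The tools are classical. The $G_k$ are heat polynomials \cite{rw}. Bounding their ratios through the recurrence is an idea used for the involution numbers by Chowla, Herstein and Moore \cite{chm} and for parabolic cylinder functions by Segura \cite{segura}. The passage to the limit is the usual argument with Potter's bounds \cite[Theorem~1.5.6]{bgt}. We prove what we need of each.

The setting is fixed below. Section~\ref{sec:main} states the results and deduces the stability theorem from two asymptotic formulas, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} proves the two formulas, which completes the proof. Appendices~\ref{app:sign} and~\ref{app:exact} concern only the scope of the theorem. They show that a sign condition required in \cite{sh} cannot be dropped, and that the normal moments in $\Q$ cannot be replaced by exact ones.

\subsection{Problem Statement}

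Let $X_{ij}$, $1\le i\le m$, $1\le j\le n$, be independent with CDF $F_X$. The kernel $K$ is a CDF with a density, mean zero and finite variance. Put
\[
\mu_2=\int u^2\dd K(u),\qquad \nu_p=\int u^p\dd K^2(u)\quad(p=1,2).
\]
If $U,U'$ are independent with CDF $K$, then $\nu_1=\E\max(U,U')=\frac12\E|U-U'|>0$.

\begin{definition}[DDEVD estimator and $q$-MISE \cite{sh}]
For bandwidths $h_1,\dots,h_m>0$ let
\[
F_{i,h}(y)=\frac1n\sum_{j=1}^nK\Big(\frac{y-X_{ij}}{h_i}\Big),\qquad
\hat F_h(y)=\frac1m\sum_{i=1}^mF_{i,h}^n(y).
\]
For fixed $q\in(0,1)$ and $y_q=F_X^{-1}(q)$, the $q$-MISE is $\E\int_{y_q}^\infty(\hat F_h-F_X^n)^2\dd y$.
\end{definition}

Let $x^*\le\infty$ be the upper endpoint of $F_X$, and abbreviate $F=F_X(y)$, $f=F_X'(y)$, $f'=F_X''(y)$ and $t=1-F$. We assume throughout that $F_X$ is $C^2$ with $f>0$ on $[y_q,x^*)$, and that it has index $\gamma>-1$ in the sense of von Mises:
\begin{equation}\label{eq:mises}
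\eta:=-\frac{tf'}{f^2}\longrightarrow\gamma+1\qquad(y\uparrow x^*).
\end{equation}
We regard functions of $y$ as functions of $t\in(0,1-q]$. In particular, $\lambda(t)=f/t$ denotes the hazard rate. The argument in \cite[Appendix~C.1]{sh} assumes \eqref{eq:mises} and also the power law
\begin{equation}\label{eq:power}
\lambda(t)\sim At^\gamma\qquad(t\downarrow0)
\end{equation}
with some $A>0$. We use \eqref{eq:power} only where we say so.

To second order in $h=h_i$, the mean and variance of $F_{i,h}(y)$ are
\[
M(h)=F+\tfrac12\mu_2f'h^2,\qquad v(h)=\tfrac1n\big(Ft-\alpha h+\beta h^2\big),
\]
where $\alpha=\nu_1f$ and $\beta=(\frac12\nu_2-F\mu_2)f'$. The coefficients of \cite[Appendices~A.2 and~A.3]{sh} are obtained by treating $F_{i,h}(y)$ as normal with this mean and variance.

\begin{definition}[Coefficients and Hessian \cite{sh}]\label{def:Q}
Let $Z$ be standard normal, and define $E_{s,N}$ by
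\begin{equation}\label{eq:defE}
\E\big(M(h)+\sqrt{v(h)}\,Z\big)^N=E_{0,N}+E_{1,N}h+E_{2,N}h^2+\Ocal(h^3).
\end{equation}
The bias and variance coefficients are
\[
b_0=E_{0,n}-F^n,\quad b_1=E_{1,n},\quad b_2=E_{2,n},\quad
V_2=E_{2,2n}-2E_{0,n}E_{2,n}-E_{1,n}^2.
\]
The Hessian $\Q$ is the $m\times m$ matrix with entries
\[
Q_{kl}=\int b_1^2\dd y+\delta_{kl}D,\qquad D=2m\int b_0b_2\dd y+\int V_2\dd y .
\]
\end{definition}

All integrals in $y$ run over $[y_q,x^*)$, since the integrands vanish beyond $x^*$. Up to a constant and the factor $m^{-2}$, the quadratic approximation of the $q$-MISE has the form $\mathbf c^T\mathbf h+\mathbf h^T\Q\mathbf h$. The bandwidth selection is called \emph{stable} if $\Q$ is positive definite.

\section{Asymptotic expansions and stability}\label{sec:main}

We begin with the two integrals that make up $D$. Neither depends on $m$.

\begin{theorem}[Asymptotics of the bias and variance integrals]\label{thm:integrals}
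The integrals in Definition~\ref{def:Q} converge, and as $n\to\infty$,
\[
\int b_0b_2\dd y=-\big(C_b+o(1)\big)\lambda(1/n),\qquad
\int V_2\dd y=\big(C_V+o(1)\big)\,n\lambda(n^{-1/2}),
\]
where
\begin{align*}
C_b&=\frac{\Gamma(\gamma+2)}8\Big[2\nu_2\big(1-(\tfrac23)^{\gamma+1}\big)-\nu_1^2\big(1-(\tfrac23)^{\gamma+2}\big)\Big],\\
C_V&=\nu_1^2\,\Gamma(1+\tfrac\gamma2)\,3^{-1-\gamma/2}>0 .
\end{align*}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\subsection{Stability of the Bandwidth Selection}

The reduction to the sign of $D$ is due to Sandbichler and Hell \cite[Lemma~2.1]{sh}.

\begin{lemma}\label{lem:pd}
If $D>0$, then $\Q$ is positive definite. For $m\ge2$ the converse holds.
\end{lemma}
\begin{proof}
We have $\mathbf x^T\Q\mathbf x=D|\mathbf x|^2+(\sum_ix_i)^2\int b_1^2\dd y$. For the converse take $\mathbf x=(1,-1,0,\dots,0)^T$.
\end{proof}

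The ratio of the two orders in Theorem~\ref{thm:integrals} is
\[
R_n=\frac{n\lambda(n^{-1/2})}{\lambda(1/n)}.
\]
Since $\mathrm dt=-f\dd y$, condition \eqref{eq:mises} reads
\begin{equation}\label{eq:index}
t\lambda'(t)/\lambda(t)=\eta(t)-1\longrightarrow\gamma\qquad(t\downarrow0).
\end{equation}
Hence $\lambda(t)=t^{\gamma+o(1)}$ and $R_n=n^{1+\gamma/2+o(1)}\to\infty$.

\begin{theorem}[Asymptotic stability]\label{thm:stability}
Let $\gamma>-1$.
\begin{enumerate}
\item[(i)] If $C_b>0$, there is a sequence
\[
m_n\sim\frac{C_V}{2C_b}\,R_n
\]
such that, for all large $n$, the matrix $\Q$ is positive definite if and only if $m<m_n$.
\item[(ii)] If $C_b\le0$ and $C>0$ is arbitrary, then $\Q$ is positive definite for all large $n$ and all $m\le CR_n$.
\end{enumerate}
Under \eqref{eq:power}, both statements hold with $n^{1+\gamma/2}$ in place of $R_n$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:integrals},
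\[
D/\lambda(1/n)=\big(C_V+o(1)\big)R_n-2m\big(C_b+o(1)\big),
\]
with both error terms independent of $m$. In case (i), let $m_n$ be the zero of this affine function of $m$ and apply Lemma~\ref{lem:pd}. The value $m=1$ is covered because $m_n\to\infty$. In case (ii), the right side is at least $(C_V+o(1))R_n$, uniformly for $m\le CR_n$. Finally, \eqref{eq:power} gives $R_n\sim n^{1+\gamma/2}$.
\end{proof}

Part (i) under \eqref{eq:power} is Theorem~2.3 of \cite{sh}, in both directions and on a larger range of $\gamma$. For large $n$, the condition $m<Cn^{1+\gamma/2}$ is necessary for every $C>C_V/(2C_b)$ and sufficient for every $C<C_V/(2C_b)$. Positivity of the bias constant is also required in \cite[Appendix~C.4]{sh}, where it is left to a computer check for each kernel. Here it can be decided by hand.

\begin{proposition}[Sign of $C_b$]\label{prop:sign}
Let $\gamma>-\frac12$ and $\gamma_0=\log(4/3)/\log(3/2)-1=-0.2904\ldots$ Then $C_b>0$ if $K$ is symmetric or if $\gamma\ge\gamma_0$. For each $\gamma<\gamma_0$ there is a compactly supported kernel with mean zero and $C_b<0$.
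\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:sign}.
\end{proof}

For these last kernels, part (ii) shows that no bound $m<Cn^{1+\gamma/2}$ is necessary. The sign condition therefore cannot be removed.

\begin{remark}[Other tails]
Theorem~\ref{thm:stability} includes all von Mises tails with $\gamma=0$, a case listed as open in \cite[Section~5.1]{sh}. The Gaussian kernel has $\nu_1^2=1/\pi$ and $\nu_2=1$, so that $C_V/(2C_b)=12/(6\pi-5)$ at $\gamma=0$. Exponential data give $R_n=n$. Standard normal data give $\lambda(t)\sim\sqrt{2\log(1/t)}$ and $R_n\sim n/\sqrt2$, with no logarithmic correction.

In general $R_n$ cannot be replaced by a pure power. The hazard rates $\lambda(t)=t^\gamma\exp(\pm\sqrt{\log(1/t)})$ satisfy \eqref{eq:index}, while $R_n/n^{1+\gamma/2}$ tends to $0$ and $\infty$, respectively.
\end{remark}

\begin{remark}[The constants]
We start from the defining sums of \cite{sh} and do not use the closed-form approximations derived from them there. This corrects the constants. The value of $C_V$ in \cite{sh} has $2^{-1-\gamma/2}$ in place of $3^{-1-\gamma/2}$, which is what results from replacing $(1-t)^{2n}$ by $\ee^{-2nt}$ on the scale $t\asymp n^{-1/2}$. Also, the factor multiplying $\beta$ in $b_2$ is a polynomial in $t$, whereas its approximation in \cite{sh} contains a term in $t^{-1/2}$. That term is the source of the restriction $\gamma>-\frac12$.
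\end{remark}

\subsection{The Role of the Normal Approximation}

Theorem~\ref{thm:stability} concerns the matrix that is defined in \cite{sh} and used there to select bandwidths. Its sufficiency part is false for the exact Taylor coefficients of the mean squared error.

\begin{proposition}[Exact moments]\label{prop:exact}
Let $\gamma>-\frac12$. Define $\tilde\Q$ as in Definition~\ref{def:Q}, but with $\E F_{i,h}^N(y)$ on the left of \eqref{eq:defE} and remainder $o(h^2)$. There are $m_0$ and $n_0$ such that $\tilde\Q$ is not positive definite whenever $m\ge m_0$ and $n\ge n_0$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:exact}.
\end{proof}

For $\tilde\Q$, then, the bound $m<Cn^{1+\gamma/2}$ is still necessary but is far from sufficient. The reason is that for $t\asymp1/n$ the number of observations above $y$ in a block is asymptotically Poisson, so its moments are not the normal ones. The same effect makes the bootstrap fail for the sample maximum \cite{bf}.

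\section{Conclusion}\label{sec:conclusion}

The stability condition of Sandbichler and Hell follows from the decay of two normal moments: $G_n$ behaves like $\ee^{-nt/2}$ and $G_{2n}$ like $\ee^{-3nt^2}$. One recurrence gives both estimates, together with the bounds needed to integrate them. For power-law tails the resulting constant depends only on $\gamma$ and the ratio $\nu_2/\nu_1^2$.

\subsection{Open problems and future work}

\paragraph{Stability theory.} We have not treated unequal block sizes \cite[Conjecture~2.1]{sh} or the convergence of the iterative plug-in scheme.

\paragraph{The exact criterion.} Proposition~\ref{prop:exact} suggests building a selector on the Poisson limit. It would be useful to know how much exact $q$-MISE is lost by using $\Q$.

\appendix

\section{Proof of Theorem~\ref{thm:integrals}}\label{app:main}

All $\Ocal$-terms below are uniform in $n\ge4$ and $t\in(0,1-q]$. The letter $\eps$ stands for any bounded function of $(n,t)$ that tends to $0$ as $(n,t)\to(\infty,0)$. For example, $\eta=\gamma+1+\eps$. We write $(N)_j=N(N-1)\cdots(N-j+1)$.

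\subsection{Used methods}

\subsubsection{The recurrence}

Let $G_k=E_{0,k}=\E(F+\sqrt{Ft/n}\,Z)^k$. These moments have the generating function
\[
g(z)=\sum_{k\ge0}G_k\frac{z^k}{k!}=\exp\Big(Fz+\frac{Ft}{2n}z^2\Big).
\]

\begin{lemma}\label{lem:G}
We have $G_{N-j}=(1+\Ocal(t))G_N$ for $N\in\{n,2n\}$ and $0\le j\le4$. Moreover,
\begin{align*}
0<G_n&\le\ee^{-nt/2}, & \log G_n&=-\tfrac12nt+\Ocal(t+nt^2),\\
0<G_{2n}&\le\ee^{-nt^2/3}, & \log G_{2n}&=-3nt^2+\Ocal(t+nt^3).
\end{align*}
\end{lemma}
\begin{proof}
From $g'=(F+Ftz/n)g$ we get $G_{k+1}=FG_k+\frac{kt}nFG_{k-1}$. So all $G_k$ are positive, and the ratios $r_k=G_{k+1}/G_k$ satisfy
\begin{equation}\label{eq:ratio}
r_0=F,\qquad r_k=F+\frac{kt}n\cdot\frac F{r_{k-1}} .
\end{equation}
Thus $r_k\ge F\ge q$ for all $k$, and inserting this in \eqref{eq:ratio} gives
\[
1-t\le r_k\le1+\frac{k-n}n\,t .
\]
In particular $|r_k-1|\le t$ for $k\le2n$, which proves the first claim. Now multiply the upper bounds. For $G_{2n}$, pair $k=n-j$ with $k=n+j$ and use $r_0\le1-t^2$. This gives
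\[
G_n\le\prod_{j=1}^n\Big(1-\frac{jt}n\Big)\le\ee^{-nt/2},\qquad
G_{2n}\le\prod_{j=1}^n\Big(1-\frac{j^2t^2}{n^2}\Big)\le\ee^{-nt^2/3}.
\]

For the expansions put $x=k/n\le2$. Since $F/r_{k-1}=1+\Ocal(t)$, equation \eqref{eq:ratio} gives $r_k=F+xt+\Ocal(t^2)$. Used at $k-1$, this improves the estimate to $F/r_{k-1}=1-xt+\Ocal(t^2+t/n)$. A second use of \eqref{eq:ratio} gives $r_k=1+(x-1)t-x^2t^2+\Ocal(t^3+t^2/n)$, and so
\[
\log r_k=(x-1)t-\big(x^2+\tfrac12(x-1)^2\big)t^2+\Ocal(t^3+t^2/n),
\]
uniformly in $0\le k\le2n$. It remains to sum. The sum of $x-1$ is $-(n+1)/2$ over $k<n$, and $-1$ over $k<2n$. The sum of $x^2+\frac12(x-1)^2$ over $k<2n$ is
\[
n\int_0^2\big(x^2+\tfrac12(x-1)^2\big)\dd x+\Ocal(1)=3n+\Ocal(1).\qedhere
\]
\end{proof}

\subsubsection{Change of variables}

\begin{lemma}\label{lem:scale}
Let $\delta_n\downarrow0$, and let $\psi_n$ be continuous on $(0,1-q]$. Suppose that $\psi_n(\delta_ns)\to\psi(s)$ for each $s>0$, and that $\psi_n(\delta_ns)=\Ocal(\ee^{-cs})$ for some $c>0$. Then
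\[
\int\psi_n\,f\lambda\dd y=\delta_n\lambda(\delta_n)\Big(\int_0^\infty\psi(s)s^\gamma\dd s+o(1)\Big).
\]
\end{lemma}
\begin{proof}
The left side is $\int_0^{1-q}\psi_n\lambda\dd t$. Substitute $t=\delta_ns$. By \eqref{eq:index},
\[
\frac{\lambda(\delta_ns)}{\lambda(\delta_n)}
=s^\gamma\exp\int_{\delta_n}^{\delta_ns}\big(\eta(u)-\gamma-1\big)\frac{\mathrm du}u .
\]
The last integral tends to $0$ for fixed $s$. Put $a=(\gamma+1)/2$. The function $|\eta-\gamma-1|$ is bounded, and it is at most $a$ near $0$. So the integral is at most $a|\log s|+\Ocal(1)$. Dominated convergence applies, with a multiple of $\ee^{-cs}(s^{\gamma-a}+s^{\gamma+a})$ as majorant.
\end{proof}

\subsection{Explicit Forms of the Coefficients}

The moments in \eqref{eq:defE} have the generating function
\[
\ee^{M(h)z+v(h)z^2/2}
=g(z)\Big[1-\frac{\alpha z^2}{2n}h+\Big(\frac{\mu_2f'z}2+\frac{\beta z^2}{2n}+\frac{\alpha^2z^4}{8n^2}\Big)h^2+\cdots\Big].
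\]
The coefficient of $z^N/N!$ in $z^jg(z)$ is $(N)_jG_{N-j}$. Since $f^2=tf\lambda$ and $f'=-\eta f\lambda$, we read off
\begin{align}
\frac{E_{1,n}^2}{nf\lambda}&=\frac{\nu_1^2(n-1)^2}{4n^2}\,nt\,G_{n-2}^2,\label{eq:E1}\\
\frac{E_{2,N}}{nf\lambda}&=\frac{\nu_1^2(N)_4}{8n^4}\,nt\,G_{N-4}
-\frac\eta2\Big[\mu_2\frac NnG_{N-1}+\Big(\frac{\nu_2}2-F\mu_2\Big)\frac{(N)_2}{n^2}G_{N-2}\Big].\label{eq:E2}
\end{align}
For fixed $n$, each integrand in Definition~\ref{def:Q} is therefore bounded by a multiple of $f\lambda$. The integrals converge because $\lambda(t)=t^{\gamma+o(1)}$ with $\gamma>-1$.

\subsection{The Bias Integral}

By \eqref{eq:E2} with $N=n$ and Lemma~\ref{lem:G},
\begin{equation}\label{eq:b2}
\frac{b_2}{nf\lambda}=G_n\Big[\Big(\frac{\nu_1^2}8+\eps\Big)nt-\frac{(\gamma+1)\nu_2}4+\eps\Big].
\end{equation}
Take $\delta_n=1/n$ and $\psi_n=b_0b_2/(nf\lambda)$. At $t=s/n$ we have $G_n\to\ee^{-s/2}$ and $b_0=G_n-F^n\to\ee^{-s/2}-\ee^{-s}$. Since $|b_0|\le1$, we also have $\psi_n=\Ocal((1+s)\ee^{-s/2})$. Lemma~\ref{lem:scale} gives
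\[
\frac1{\lambda(1/n)}\int b_0b_2\dd y\longrightarrow
\int_0^\infty\big(\ee^{-s}-\ee^{-3s/2}\big)\Big(\frac{\nu_1^2}8s-\frac{(\gamma+1)\nu_2}4\Big)s^\gamma\dd s=-C_b .
\]

\subsection{The Variance Integral}

By \eqref{eq:E1}, \eqref{eq:b2} and Lemma~\ref{lem:G},
\[
\frac{2E_{0,n}E_{2,n}+E_{1,n}^2}{nf\lambda}=\Ocal\big((1+nt)\ee^{-nt}\big)=\Ocal\big(\ee^{-nt^2/3}\big).
\]
Hence \eqref{eq:E2} with $N=2n$ yields
\[
\frac{V_2}{nf\lambda}=(2\nu_1^2+\eps)\,nt\,G_{2n}+\Ocal\big(\ee^{-nt^2/3}\big).
\]
Take $\delta_n=n^{-1/2}$ and $\psi_n=V_2/(n^{3/2}f\lambda)$. At $t=s/\sqrt n$ we have $G_{2n}\to\ee^{-3s^2}$ and $\psi_n=\Ocal((1+s)\ee^{-s^2/3})$. Lemma~\ref{lem:scale} gives
\[
\frac1{n\lambda(n^{-1/2})}\int V_2\dd y\longrightarrow2\nu_1^2\int_0^\infty\ee^{-3s^2}s^{\gamma+1}\dd s=C_V .
\]
This proves Theorem~\ref{thm:integrals}.\qed

\section{Proof of Proposition~\ref{prop:sign}}\label{app:sign}

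Put $\tau=(2/3)^{\gamma+1}$. Then $C_b$ has the sign of
\[
S=2\nu_2(1-\tau)-\nu_1^2\big(1-\tfrac23\tau\big),
\]
and $\gamma\ge\gamma_0$ means $\tau\le\frac34$. Since $K^2$ is not degenerate, $\nu_1^2<\nu_2$. So $S>\nu_2(1-\frac43\tau)\ge0$ for $\gamma\ge\gamma_0$.

Let $\xi$ be the quantile function of $K$, so that $\nu_p=\int_0^12w\,\xi(w)^p\dd w$. As $\int_0^1\xi=0$, the Cauchy--Schwarz inequality gives Plackett's bound \cite{plackett}
\[
\nu_1^2=\Big(\int_0^1(2w-1)\xi(w)\dd w\Big)^2\le\frac{\mu_2}3 .
\]
If $K$ is symmetric, then $\nu_2=\mu_2$. Hence $S\ge\mu_2(15-16\tau)/9>0$, because $\tau<\sqrt{2/3}<\frac{15}{16}$.

Finally, let $\xi(w)=1-\frac1{L(w+\delta)}$ with $\delta>0$ and $L=\log(1+1/\delta)$. This is the quantile function of a compactly supported kernel with a density and mean zero. We have $\int_0^12w(1-\xi)^2\dd w\le2/L$, so $\nu_1$ and $\nu_2$ tend to $1$ as $\delta\downarrow0$. Thus $S\to1-\frac43\tau$, which is negative for $\gamma<\gamma_0$.\qed

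\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

A tilde marks quantities built from the exact moments, and $\xi$ is again the quantile function of $K$.

\subsection{Explicit Forms of the Coefficients}

For a polynomial $\phi$, fixed $y$ and $h\downarrow0$,
\begin{align*}
\E\,\phi\Big(K\Big(\frac{y-X_{11}}h\Big)\Big)
&=\phi(0)+\int_0^1\phi'(w)F_X\big(y-h\xi(w)\big)\dd w\\
&=t\phi(0)+F\phi(1)-hf\int_0^1\xi\phi'\dd w+\frac{h^2}2f'\int_0^1\xi^2\phi'\dd w+o(h^2).
\end{align*}
The second line follows by dominated convergence: $F_X$ is bounded and twice differentiable at $y$, so its Taylor remainder is bounded by a multiple of $h^2\xi^2$.

Expand $F_{i,h}^N$ into monomials in its $n$ independent summands, and apply this formula to each variable. For $j=0,1,2$ let $T_j$ be binomial with parameters $n-j$ and $t$, and put
\[
P_j(w)=\E\Big(1-\frac{T_j+j-w}n\Big)^{N-j},\qquad0\le w\le j .
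\]
Collecting powers of $h$ gives $\tilde E_{0,N}=P_0(0)$, $\tilde E_{1,N}=-Nf\int_0^1\xi P_1\dd w$ and
\[
\tilde E_{2,N}=\frac N2f'\int_0^1\xi^2P_1\dd w
+\frac{n-1}{2n}(N)_2f^2\int_0^1\!\!\int_0^1\xi(w)\xi(w')P_2(w+w')\dd w\dd w'.
\]

\subsection{Final Result}

For $N\in\{n,2n\}$ and $n\ge4$,
\[
0\le P_j\le\E\,\ee^{-T_j/2}=\big(1-(1-\ee^{-1/2})t\big)^{n-j}\le\ee^{-nt/6}.
\]
So $\tilde b_1^2$, $\tilde b_0\tilde b_2$ and $\tilde V_2$ are all $\Ocal\big(nf\lambda\,(1+nt)\ee^{-nt/6}\big)$. Lemma~\ref{lem:scale}, applied to this majorant, gives $\int\tilde V_2\dd y=\Ocal(\lambda(1/n))$.

Now let $N=n$ and $t=s/n$. Then $T_j$ converges in total variation to a Poisson variable with mean $s$. Hence $P_j(w)\to\ee^{w-j}\ee^{-\theta s}$, where $\theta=1-1/\ee$. With $a_p=\int_0^1\xi(w)^p\ee^{w-1}\dd w$, Lemma~\ref{lem:scale} gives
\begin{align*}
\frac1{\lambda(1/n)}\int\tilde b_0\tilde b_2\dd y\longrightarrow J
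&:=\frac12\int_0^\infty\big(\ee^{-2\theta s}-\ee^{-(1+\theta)s}\big)\big(a_1^2s-(\gamma+1)a_2\big)s^\gamma\dd s\\
&\phantom{:}=\frac{\Gamma(\gamma+2)}2\int_{2\theta}^{1+\theta}\frac{(\gamma+2)a_1^2-(\gamma+1)a_2x}{x^{\gamma+3}}\dd x .
\end{align*}
In the last step we wrote the difference of exponentials as $\int_{2\theta}^{1+\theta}s\ee^{-xs}\dd x$. Since $a_1=\int_0^1\xi(w)(\ee^{w-1}-\frac12)\dd w$, the Cauchy--Schwarz inequality gives
\[
a_1^2\le a_2\int_0^1\big(\ee^{w-1}-\tfrac12\big)^2\ee^{1-w}\dd w=\Big(\frac{\ee-1}4-\frac1\ee\Big)a_2<\frac{a_2}3 .
\]
Together with $\gamma+2<3(\gamma+1)$ and $x\ge2\theta>1$, this shows that $J<0$. Therefore
\[
\tilde D/\lambda(1/n)=2m\big(J+o(1)\big)+\Ocal(1)
\]
is negative once $m$ and $n$ exceed fixed bounds. The proof of Lemma~\ref{lem:pd} applies to $\tilde\Q$ and gives the claim.\qed

\section*{Acronyms}
\begin{tabular}{@{}ll}
CDF & cumulative distribution function\\
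DDEVD & data driven extreme value distribution\\
MISE & mean integrated squared error
\end{tabular}

\end{document}
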